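\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Asc}{A_{\mathrm{sc}}}
\newcommand{\kl}{k_{\mathrm{leak}}}
\newcommand{\eps}{\varepsilon}

\title[A short proof of polynomial stability for turbine towers]{A short proof of polynomial stability for wind turbine tower models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the polynomial stability results of Fkirine and Paunonen for wind turbine towers, allowing any positive Lipschitz density and rigidity. One resolvent estimate, obtained by integrating two elementary identities, covers all the models. The energy of classical solutions is $o(t^{-1})$ under torque feedback and $o(t^{-2})$ under combined force and torque feedback. Force feedback alone, or a tuned mass damper, gives $o(t^{-2})$ under a non-resonance condition which is also necessary. A hydrostatic transmission with friction in the pump or the motor gives $o(t^{-1})$, except in an explicit resonant case in which the model is not stable.
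\end{abstract}

\maketitle

\section{Introduction}

The tower of a monopile wind turbine is a flexible beam with a heavy rigid body, the nacelle, at its top. Devices for damping its vibrations are usually placed in the nacelle. At high frequencies the nacelle hardly moves, so the damping is weak and the energy decays slowly. This paper gives an elementary derivation of the rate of decay.

In the fore-aft plane the displacement $w$ of the tower obeys the SCOLE model
\begin{equation}\label{scole}
\begin{cases}
\rho(x)w_{tt}(x,t)=-(EI(x)w_{xx}(x,t))_{xx},\qquad 0<x<1,\ t\ge0,\\
w(0,t)=w_x(0,t)=0,\\
mw_{tt}(1,t)-(EIw_{xx})_x(1,t)=u_1(t),\\
Jw_{xtt}(1,t)+(EIw_{xx})(1,t)=u_2(t).
\end{cases}
\end{equation}
Throughout the paper the density $\rho$ and the rigidity $EI$ are strictly positive Lipschitz functions on $[0,1]$. The nacelle has mass $m>0$ and moment of inertia $J>0$, and it is acted on by a force $u_1$ and a torque $u_2$. The basic choice is the feedback
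\begin{equation}\label{feedback}
u_1(t)=-aw_t(1,t),\qquad u_2(t)=-bw_{xt}(1,t),\qquad a,b\ge0.
\end{equation}

Feedback of this kind does not give exponential stability \cite{LM,Rao}. Strong stability was studied in \cite{LM,ZW}. Fkirine and Paunonen \cite[Thms.~3.1, 3.3, 3.4]{FP} proved, for $C^4$ coefficients, that the energy of every solution tends to zero and that the energy of classical solutions is $o(t^{-1})$. They treat three cases: $a,b>0$ under two differential inequalities involving $\rho$ and $EI$; $a=0<b$; and $b=0<a$ for constant coefficients under a non-resonance condition. Each case combines a resolvent bound for abstract coupled systems \cite{NPS} with a different exponential stability theorem from the literature. A second abstract bound and an analysis of transfer functions then carry the rate over to a tuned mass damper (TMD) and to a hydrostatic transmission \cite[Thms.~3.5, 4.1]{FP}.

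Our main result is a direct proof which needs none of these tools. Let $M=EIw_{xx}$ be the bending moment. At a large frequency $s$, a multiplier identity shows that the single number $M(1)$ controls the whole state. A second identity, obtained by testing the equation against a power of $x$, shows that $M'(1)$ is approximately a constant times $s^{1/2}M(1)$. By the equations of the nacelle, the state is then controlled by $s$ times the angular velocity of the nacelle, and also by $s^{1/2}$ times its velocity. The dissipation controls one of these two velocities. Beyond textbook facts, the only result we quote is the Borichev--Tomilov theorem \cite{BT}, which is also the last step in \cite{FP}.

The argument gives more than the original statements. For classical solutions with the feedback \eqref{feedback} the energy is $o(t^{-1})$ if $a=0<b$ and $o(t^{-2})$ if $a,b>0$, with no further condition on the coefficients (Theorem~\ref{thm:torque}). It is $o(t^{-2})$ if $b=0<a$, provided that no undamped mode has zero displacement at the top of the tower (Theorem~\ref{thm:force}). These exponents are optimal. Under the same proviso the TMD gives $o(t^{-2})$ (Theorem~\ref{thm:tmd}). The hydrostatic transmission, with friction in the pump or the motor and outside a resonant case, gives $o(t^{-1})$ for arbitrary moments of inertia (Theorem~\ref{thm:hd}).

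Two statements in \cite{FP} need a correction, and we prove them in corrected form, with necessary and sufficient hypotheses. First, the printed non-resonance condition for force control and the TMD has a superfluous factor $EI$, as Zhou \cite{Zhou} has pointed out. Second, the resonant case of the transmission, which can occur only if there is no leakage and one friction coefficient is zero, has to be excluded from \cite[Thm.~4.1]{FP}; see Remark~\ref{rmk:hd}. We do not reprove the auxiliary abstract bounds of \cite{FP} or its closing theorem on strong stabilization by the load torque.

The closest earlier argument is that of G\'omez \'Avalos, Mu\~noz Rivera and Ochoa Ochoa \cite[Sec.~3]{GMO}. They apply a linear multiplier to the resolvent equation and obtain the energy decay rate $t^{-1}$ for a uniform beam when both velocities of the tip body are damped. Our first identity is a weighted form of this classical multiplier \cite{CDKP}. Its use with Lipschitz coefficients, in the variables of moment and velocity, follows Augner and Jacob \cite{AJ,Aug}. Our second identity is a variant of the known device of testing a beam equation against a rapidly decaying exponential; see, e.g., \cite{ALT}. Imaginary eigenvalues are excluded by the positivity argument of Leighton and Nehari \cite{LN}. What we add is the observation that both identities, and all the variables of the nacelle, can be estimated with one small error term. This is why one damped velocity suffices and why the attached devices need no separate high-frequency analysis. Among the sequels to \cite{FP}, the paper \cite{PS} applies its estimate to nonlinear damping, and \cite{Zhou} examines the factorization behind that estimate, leaving the optimal rate undecided.

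Section~\ref{sec:general} contains the resolvent estimate. Sections~\ref{sec:fa} and~\ref{sec:ss} apply it in the fore-aft and side-side planes, where it only remains to look for imaginary eigenvalues.

\textbf{Notation.}
We write $R(\lambda,A)=(\lambda-A)^{-1}$, and $e_1,\dots,e_n$ for the standard basis of $\C^n$. The relations $f\lesssim h$ and $f=O(h)$ mean that $|f|\le Ch$, where $C$ depends only on the parameters of the model, and $f\asymp h$ means $f\lesssim h\lesssim f$. Function spaces are taken over $(0,1)$. We put $q=1/EI$.

\section{Stability results for a tower with a general nacelle}\label{sec:general}

We describe the tower by $M=EIw_{xx}$ and $g=w_t$. The nacelle is described by a vector $v\in\C^n$, $n\ge2$, where $v_1=w_t(1,t)$, $v_2=w_{xt}(1,t)$, and any further components belong to an attached device. All our models have the form
\begin{equation}\label{model}
qM_t=g_{xx},\qquad \rho g_t=-M_{xx},\qquad W\dot v+Qv=M_x(1,t)e_1-M(1,t)e_2.
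\end{equation}
Here $W=\diag(m,J,\dots)$ has positive diagonal entries and $Q$ is a real matrix with
\[
d(v):=\re\ip{Qv}{v}\ge0,\qquad v\in\C^n.
\]
The state $z=(M,g,v)$ lies in $X=L^2\times L^2\times\C^n$, and its energy is $E=\frac12\norm z^2$, where
\[
\norm z^2=\int_0^1\bigl(q|M|^2+\rho|g|^2\bigr)\,dx+\ip{Wv}{v}.
\]
Thus \eqref{model} becomes $\dot z=Az$ with
\begin{align*}
Az&=\bigl(g''/q,\ -M''/\rho,\ W^{-1}(M'(1)e_1-M(1)e_2-Qv)\bigr),\\
D(A)&=\{z\in H^2\times H^2\times\C^n:\ g(0)=g'(0)=0,\ g(1)=v_1,\ g'(1)=v_2\}.
\end{align*}
Solutions with $z(0)\in D(A)$ are called classical. For $C^4$ coefficients the substitution $w\mapsto EIw''$ identifies the state spaces and domains of \cite{FP} with ours. Two integrations by parts give
\begin{equation}\label{diss}
\re\ip{Az}{z}=-d(v),\qquad z\in D(A).
\end{equation}

Let $\Asc$ be the undamped operator, for which $n=2$ and $Q=0$. It is skew-symmetric by \eqref{diss}. The equation $\Asc z=y$ prescribes $g''$, $g(0)$, $g'(0)$ and $M''$, $M(1)$, $M'(1)$, so it is solved uniquely by integration, and $\Asc^{-1}$ is compact. Hence $\Asc$ is skew-adjoint. In general $A$ is the sum of $\Asc\oplus0$ and a bounded dissipative operator. It therefore generates a contraction semigroup and has compact resolvent.

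\begin{theorem}\label{thm:res}
Assume that $Q_{11}+Q_{22}>0$. Let $\alpha=1$ if $Q_{11}>0$, and $\alpha=2$ otherwise. Then for all real $s$ with $|s|$ sufficiently large, $is-A$ is invertible and
\[
\norm{R(is,A)}\lesssim|s|^\alpha.
\]
\end{theorem}

Everything we need to know about the beam at high frequencies is in the next lemma, which holds also for $Q=0$. Let $\gamma=(\rho(1)/q(1))^{1/2}$. For large $s>0$ define $\kappa\ge2$ by $\kappa(\kappa-1)=s\gamma q(1)$, so that $\kappa\asymp s^{1/2}$.

\begin{lemma}\label{lem:beam}
Let $s\ge1$ be large and $z=(M,g,v)\in D(A)$. Put $y=(is-A)z$, $N=\norm z+\norm y$ and $\eps=s^{-1/4}N$. Then
\begin{enumerate}
\item[(a)] $|v_1|\lesssim\eps$, and $|v_j|\lesssim s^{-1/2}\eps$ for $j\ge2$;
\item[(b)] $\norm z\lesssim|M(1)|+\eps$, and $|M(1)|\lesssim N$;
\item[(c)] $|M(1)-\kappa^{-1}M'(1)|\lesssim\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $y=(y_1,y_2,y_3)$ we have
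\begin{gather}
g''=isqM-qy_1,\qquad M''=-is\rho g+\rho y_2,\label{ode}\\
isWv=M'(1)e_1-M(1)e_2-Qv+Wy_3.\label{bc}
\end{gather}

(a) By \eqref{ode}, the $H^2$ norms of $g$ and $M$ are $O(sN)$. The standard inequalities $\norm h_{H^1}^2\lesssim\norm h_{L^2}\norm h_{H^2}$ and $|h(1)|^2\lesssim\norm h_{L^2}\norm h_{H^1}$ give
\begin{equation}\label{interp}
\norm g_{H^1}+\norm M_{H^1}\lesssim s^{1/2}N,\qquad |M(1)|\lesssim s^{1/4}N,\qquad |M'(1)|\lesssim s^{3/4}N.
\end{equation}
The last two terms in \eqref{bc} are $O(N)$, so (a) follows on dividing \eqref{bc} by $s$.

(b) Fix $\lambda\ge1$ such that $|\rho'|\le\lambda\rho$ and $|q'|\le\lambda q$ almost everywhere, and let $\psi(x)=e^{\lambda x}-1$. Then $(\psi\rho)'=\lambda\rho+\psi(\lambda\rho+\rho')\ge\rho$, and likewise $(\psi q)'\ge q$. Consider the absolutely continuous function
\[
\Theta=\psi\bigl(q|M|^2+\rho|g|^2\bigr)+\frac2s\im\bigl[M'(\psi\bar g'-\psi'\bar g)\bigr].
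\]
When we differentiate and insert \eqref{ode}, the terms $2\psi q\re(M'\bar M)$ and $2\psi\rho\re(g\bar g')$ cancel, and we are left with
\begin{equation}\label{id1}
\begin{split}
\Theta'={}&(\psi q)'|M|^2+\bigl((\psi\rho)'+2\psi'\rho\bigr)|g|^2\\
&+\frac2s\im\bigl[\rho y_2(\psi\bar g'-\psi'\bar g)-M'(\psi q\bar y_1+\psi''\bar g)\bigr].
\end{split}
\end{equation}
By \eqref{interp}, the integral of the second line is $O(s^{-1/2}N^2)=O(\eps^2)$. We have $\Theta(0)=0$, because $\psi(0)=g(0)=0$. Since $g(1)$, $g'(1)$ and $M'(1)/s$ are all $O(\eps)$, we also have $\Theta(1)=\psi(1)q(1)|M(1)|^2+O(\eps^2)$. Therefore
\[
\int_0^1\Bigl[(\psi q)'|M|^2+\bigl((\psi\rho)'+2\psi'\rho\bigr)|g|^2\Bigr]dx=\psi(1)q(1)|M(1)|^2+O(\eps^2).
\]
The left side is comparable to $\int_0^1(q|M|^2+\rho|g|^2)\,dx$, which equals $\norm z^2+O(\eps^2)$ by (a). This proves (b).

(c) Let $u=M-i\gamma g$. Integrating the derivative of $x^\kappa u'-\kappa x^{\kappa-1}u$ gives
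\begin{equation}\label{id2}
u'(1)-\kappa u(1)=\int_0^1x^{\kappa-2}\bigl(x^2u''-\kappa(\kappa-1)u\bigr)\,dx.
\end{equation}
By \eqref{ode} and the choice of $\gamma$ and $\kappa$,
\[
x^2u''-\kappa(\kappa-1)u=s\gamma\bigl(x^2q-q(1)\bigr)M-is\bigl(x^2\rho-\rho(1)\bigr)g+x^2(\rho y_2+i\gamma qy_1).
\]
The coefficients of $M$ and $g$ are $O(s(1-x))$, since $q$ and $\rho$ are Lipschitz. Moreover,
\[
\int_0^1x^{2\kappa-4}(1-x)^2\,dx=\frac{2}{(2\kappa-3)(2\kappa-2)(2\kappa-1)}\lesssim\kappa^{-3}.
\]
The Cauchy--Schwarz inequality in \eqref{id2} now yields
\[
|u(1)-\kappa^{-1}u'(1)|\lesssim\kappa^{-1}(s\kappa^{-3/2}+1)N\lesssim\eps.
\]
As $u(1)=M(1)+O(\eps)$ and $u'(1)=M'(1)+O(\eps)$ by (a), this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
Since $A$ commutes with complex conjugation, we may take $s>0$. We keep the notation of the lemma and put $\delta=\eps+\norm y$. By (a) we have $|Qv|\lesssim\eps$, so \eqref{bc} gives
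\begin{equation}\label{rows}
|M'(1)|\lesssim s|v_1|+\delta,\qquad |M(1)|\lesssim s|v_2|+\delta,\qquad s|v_j|\lesssim\delta\quad(j\ge3).
\end{equation}
Note that $d^{1/2}$ is a seminorm on $\C^n$ with $d(e_j)=Q_{jj}$. If $Q_{11}>0$, the triangle inequality gives $|v_1|\lesssim d(v)^{1/2}+\sum_{j\ge2}|v_j|$. Then (c), \eqref{rows} and (a) imply
\[
|M(1)|\lesssim s^{1/2}|v_1|+\delta\lesssim s^{1/2}d(v)^{1/2}+\delta.
\]
If $Q_{11}=0<Q_{22}$, the triangle inequality gives $|v_2|\lesssim d(v)^{1/2}+\sum_{j\ge3}|v_j|$, and \eqref{rows} implies
\[
|M(1)|\lesssim s|v_2|+\delta\lesssim s\,d(v)^{1/2}+\delta.
\]
By \eqref{diss}, $d(v)=\re\ip yz\le\norm y\norm z$. In both cases (b) therefore shows that
\[
\norm z\lesssim s^{\alpha/2}\norm y^{1/2}\norm z^{1/2}+\norm y+s^{-1/4}\norm z.
\]
For large $s$ the last term can be absorbed, and Young's inequality gives $\norm z\lesssim s^\alpha\norm y$. In particular $is-A$ is injective, and hence invertible, as $A$ has compact resolvent.
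\end{proof}

To pass from the resolvent to the energy we use the following result.

\begin{theorem}[{\cite[Thm.~2.4]{BT}}]\label{thm:BT}
Suppose that $A$ generates a bounded $C_0$-semigroup $(T(t))_{t\ge0}$ on a Hilbert space and has no spectrum on $i\R$. Let $\alpha>0$. Then $\norm{R(is,A)}=O(|s|^\alpha)$ as $|s|\to\infty$ if and only if $\norm{T(t)z}=o(t^{-1/\alpha})$ as $t\to\infty$ for every $z\in D(A)$.
\end{theorem}

We call a model \emph{stable with rate $t^{-r}$} if, as $t\to\infty$, we have $E(t)\to0$ for every solution and $E(t)=o(t^{-r})$ for every classical solution.

\begin{corollary}\label{cor}
Let $Q$ and $\alpha$ be as in Theorem~\ref{thm:res}. If $A$ has no eigenvalue on $i\R$, then \eqref{model} is stable with rate $t^{-2/\alpha}$. If instead $Az=isz$ with $s\in\R$ and $z\ne0$, then $d(v)=0$, and $e^{ist}z$ is a classical solution with constant positive energy.
\end{corollary}

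\begin{proof}
The spectrum of $A$ consists of eigenvalues, so Theorems~\ref{thm:res} and~\ref{thm:BT} give the rate for classical solutions. All solutions then tend to zero, because $D(A)$ is dense and the semigroup is contractive. The last assertion follows from \eqref{diss}.
\end{proof}

\section{Polynomial stability in the fore-aft plane}\label{sec:fa}

The system \eqref{scole}--\eqref{feedback} is \eqref{model} with $W=\diag(m,J)$ and $Q=\diag(a,b)$. Here $d(v)=0$ is equivalent to $Qv=0$. Hence the eigenvectors of $A$ with eigenvalue on $i\R$ are exactly the eigenvectors of $\Asc$ which satisfy
\begin{equation}\label{unseen}
av_1=bv_2=0.
\end{equation}
The eigenvalues $is$ of $\Asc$ have $s\in\R\setminus\{0\}$. In terms of $h=isM$, the equation $\Asc z=isz$ reads
\begin{equation}\label{eig}
\begin{gathered}
g''=qh,\qquad h''=s^2\rho g,\qquad g(0)=g'(0)=0,\\
h(1)=s^2Jg'(1),\qquad h'(1)=-s^2mg(1).
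\end{gathered}
\end{equation}

\subsection{Torque control, alone or combined with force control}
The first theorem contains \cite[Thms.~3.1 and 3.3]{FP}.

\begin{theorem}\label{thm:torque}
Let $b>0$. The system \eqref{scole}--\eqref{feedback} is stable with rate $t^{-1}$ if $a=0$, and with rate $t^{-2}$ if $a>0$.
\end{theorem}

By Corollary~\ref{cor} and \eqref{unseen}, the theorem follows from the next lemma. The lemma is known for smooth coefficients \cite{GI}. We prove it by the positivity argument of \cite{LN}.

\begin{lemma}\label{lem:pos}
Every eigenvector of $\Asc$ has $v_2\ne0$.
\end{lemma}

\begin{proof}
Suppose that a nonzero solution of \eqref{eig} has $g'(1)=0$, and hence $h(1)=0$. Then $g(1)\ne0$, since otherwise all the Cauchy data at $x=1$ vanish. Normalize so that $g(1)=1$. The Cauchy data are now real, and so are $g$ and $h$. Let $x_0\in[0,1)$ be the largest zero of $g$. On $[x_0,1]$ the function $h$ is convex, with $h(1)=0$ and $h'(1)<0$, so $h\ge0$ there. Thus $g$ is convex on $[x_0,1]$, and $g'(1)=0$ gives $g(x_0)\ge g(1)=1$, a contradiction.
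\end{proof}

\subsection{Force control}
For $v_1$ the analogue of Lemma~\ref{lem:pos} may fail, so we need the non-resonance condition
\begin{equation}\label{NR}
\text{every eigenvector of $\Asc$ has $v_1\ne0$.}
\end{equation}

\begin{theorem}\label{thm:force}
Let $a>0$ and $b=0$. If \eqref{NR} holds, then \eqref{scole}--\eqref{feedback} is stable with rate $t^{-2}$. Otherwise it has a classical solution with constant positive energy. For constant $\rho$ and $EI$, condition \eqref{NR} is equivalent to
\begin{equation}\label{cond}
\frac J\rho\ne\frac{\sinh(k\pi)}{(k\pi)^3\bigl(\cosh(k\pi)-(-1)^k\bigr)},\qquad k=1,2,\dots.
\end{equation}
\end{theorem}

In \cite[Thms.~3.4, 3.5]{FP} the left side of \eqref{cond} is printed as $J\,EI/\rho$. The form given here agrees with \cite{Zhou}.

\begin{proof}
The first two assertions follow from Corollary~\ref{cor} and \eqref{unseen}. Let the coefficients be constant and put $\mu=(\rho s^2/EI)^{1/4}>0$. With the additional condition $g(1)=0$, problem \eqref{eig} becomes
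\[
g''''=\mu^4g,\qquad g(0)=g'(0)=g(1)=g'''(1)=0,\qquad g''(1)=(J/\rho)\mu^4g'(1).
\]
The solutions of the differential equation with $g(1)=g'''(1)=0$ are
\[
g=c_1(\cosh\tau-\cos\tau)-c_2(\sinh\tau+\sin\tau),\qquad\tau=\mu(1-x).
\]
The conditions at $x=0$ admit $(c_1,c_2)\ne0$ exactly when
\[
0=(\sinh\mu+\sin\mu)^2-(\cosh^2\mu-\cos^2\mu)=2\sinh\mu\sin\mu.
\]
Thus $\mu=k\pi$, and $(c_1,c_2)$ is a multiple of $(\sinh\mu,\cosh\mu-(-1)^k)$. The remaining condition is $c_1=(J/\rho)\mu^3c_2$. So a nonzero solution exists for some $s$ if and only if \eqref{cond} fails.
\end{proof}

\begin{rmk}
The exponents in Theorems~\ref{thm:torque} and~\ref{thm:force} cannot be increased. We argue as in \cite[Sec.~5]{CPSST}. The operator $\Asc$ has unit eigenvectors $z=(M,g,v)$ whose eigenvalues $is$ have arbitrarily large $s>0$. Lemma~\ref{lem:beam}, applied to $\Asc$, gives $|M(1)|\lesssim1$ and $|M'(1)|\lesssim s^{1/2}$. Hence $|v_1|\lesssim s^{-1/2}$ and $|v_2|\lesssim s^{-1}$, so that $d(v)=a|v_1|^2+b|v_2|^2\lesssim s^{-\alpha}$. Let $\tilde z=R(is,A)z$ have last component $\tilde v$. Then $d(\tilde v)\le\norm{\tilde z}$ by \eqref{diss}, and the skew-adjointness of $\Asc$ gives
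\[
1=|\ip{(is-A)\tilde z}{z}|^2=|\ip{Q\tilde v}{v}|^2\le d(\tilde v)\,d(v)\lesssim s^{-\alpha}\norm{R(is,A)}.
\]
The claim follows from Theorem~\ref{thm:BT}.
\end{rmk}

\subsection{The tuned mass damper}
A TMD is a mass $m_1>0$, with position $p(t)$, joined to the nacelle by a spring of stiffness $k_1>0$ and a damper with coefficient $d_1>0$. The model is \eqref{scole} with
\begin{equation}\label{tmd}
u_1=k_1\bigl(p-w(1,t)\bigr)+d_1\bigl(\dot p-w_t(1,t)\bigr),\qquad u_2=0,\qquad m_1\ddot p=-u_1.
\end{equation}
It has the form \eqref{model} with $v_3=p-w(1,t)$, $v_4=\dot p$, $W=\diag(m,J,k_1,m_1)$ and
\[
Qv=\bigl(-F,\ 0,\ k_1(v_1-v_4),\ F\bigr),\qquad F=k_1v_3+d_1(v_4-v_1).
\]

\begin{theorem}\label{thm:tmd}
If \eqref{NR} holds, in particular if $\rho$ and $EI$ are constant and \eqref{cond} holds, then the system \eqref{scole}, \eqref{tmd} is stable with rate $t^{-2}$. If \eqref{NR} fails, it has a classical solution with constant positive energy.
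\end{theorem}

\begin{proof}
We have $d(v)=d_1|v_4-v_1|^2$ and $Q_{11}=d_1$, so Corollary~\ref{cor} applies with $\alpha=1$. Let $Az=isz$ with $s\in\R$ and $z\ne0$. Then $v_4=v_1$, and the last two rows of \eqref{bc} read $isv_3=0$ and $ism_1v_4=-k_1v_3$. If $s\ne0$, these give $v_1=v_3=v_4=0$. The same is true if $s=0$, since then $g''=0$ and so $g=0$. Thus $Qv=0$, and $(M,g,(0,v_2))$ is an eigenvector of $\Asc$ which violates \eqref{NR}. Conversely, any such eigenvector, extended by $v_3=v_4=0$, is an eigenvector of $A$ with the same eigenvalue.
\end{proof}

\section{Polynomial stability in the side-side plane: The hydrostatic transmission}\label{sec:ss}

In the side-side plane the nacelle carries a pump and a motor, with angular velocities $\Omega_p$ and $\Omega_m$, linked by a fluid at pressure $P$. With zero rotor and load torques, the model of \cite[Sec.~4]{FP} is \eqref{scole} with $u_1=0$, $u_2=T_p-T_m$ and
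\begin{equation}\label{hd}
\begin{cases}
J_T\bigl(\dot\Omega_p+w_{xtt}(1,t)\bigr)=-T_p,& T_p=B_p\Omega_p+D_pP,\\
J_G\bigl(\dot\Omega_m-w_{xtt}(1,t)\bigr)=-T_m,& T_m=B_m\Omega_m-D_mP,\\
(V/\beta)\dot P=D_p\Omega_p-D_m\Omega_m-\kl P.
\end{cases}
\end{equation}
The inertias $J_T,J_G$, the displacements $D_p,D_m$ and the capacitance $V/\beta$ are positive. The friction coefficients $B_p,B_m$ and the total leakage coefficient $\kl$ are nonnegative. This is \eqref{model} with $v_3=\Omega_p+v_2$, $v_4=\Omega_m-v_2$, $v_5=P$ and
\begin{gather*}
W=\diag(m,J,J_T,J_G,V/\beta),\\
Qv=\bigl(0,\ T_m-T_p,\ T_p,\ T_m,\ \kl P-D_p\Omega_p+D_m\Omega_m\bigr).
\end{gather*}
Giving $|P|^2$ another positive weight in the energy does not affect the decay rates.

When exactly one of $B_p$ and $B_m$ is zero, put
\[
(\Lambda,J_*)=
\begin{cases}
\Bigl(\frac{\beta D_m}{V}\bigl(\frac{D_m}{J_G}-\frac{D_p}{J_T}\bigr),\ J+J_T\frac{D_p+D_m}{D_p}\Bigr)&\text{if }B_m=0,\\[1ex]
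\Bigl(\frac{\beta D_p}{V}\bigl(\frac{D_p}{J_T}-\frac{D_m}{J_G}\bigr),\ J+J_G\frac{D_p+D_m}{D_m}\Bigr)&\text{if }B_p=0.
\end{cases}
\]
We call the model \emph{resonant} if, in addition, $\kl=0$, $\Lambda>0$, and $i\sqrt\Lambda$ is an eigenvalue of $\Asc$ with $J$ replaced by $J_*$. In particular, it is not resonant if $\kl>0$ or $B_pB_m>0$.

\begin{theorem}\label{thm:hd}
Let $B_p+B_m>0$. If the system \eqref{scole}, \eqref{hd} is not resonant, then it is stable with rate $t^{-1}$. If it is resonant, it has a classical solution with constant positive energy.
\end{theorem}

\begin{proof}
We have $d(v)=B_p|\Omega_p|^2+B_m|\Omega_m|^2+\kl|P|^2$, $Q_{11}=0$ and $Q_{22}=B_p+B_m$. So Corollary~\ref{cor} applies with $\alpha=2$. Let $Az=isz$ with $z\ne0$, where by conjugation we may take $s\ge0$. Then $B_p\Omega_p=B_m\Omega_m=\kl P=0$. In particular at least one of $\Omega_p,\Omega_m$ vanishes, and the last four rows of \eqref{bc} become
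\begin{equation}\label{hdeig}
\begin{aligned}
isJv_2+M(1)&=(D_p+D_m)P,\qquad& isJ_T(\Omega_p+v_2)&=-D_pP,\\
isJ_G(\Omega_m-v_2)&=D_mP,& is(V/\beta)P&=D_p\Omega_p-D_m\Omega_m.
\end{aligned}
\end{equation}

Suppose that $sP=0$. The last equation gives $\Omega_p=\Omega_m=0$, and the second gives $isJ_Tv_2=-D_pP$. Since $s=0$ forces $g=0$, we obtain $v_2=P=0$ whether or not $s$ is zero. Hence $v_2=\dots=v_5=0$ and $Qv=0$, which contradicts Lemma~\ref{lem:pos}.

Thus $sP\ne0$. Then $\kl=0$, and exactly one of $\Omega_p,\Omega_m$ is nonzero, so its friction coefficient vanishes. The second and third equations in \eqref{hdeig} are now equivalent to
\begin{equation}\label{hdsol}
\begin{aligned}
P&=-\frac{isJ_T}{D_p}v_2,\quad& is\Omega_m&=\Bigl(\frac{D_m}{J_G}-\frac{D_p}{J_T}\Bigr)P\quad&&\text{if }B_m=\Omega_p=0,\\
P&=-\frac{isJ_G}{D_m}v_2,& is\Omega_p&=\Bigl(\frac{D_m}{J_G}-\frac{D_p}{J_T}\Bigr)P&&\text{if }B_p=\Omega_m=0.
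\end{aligned}
\end{equation}
In either case $v_2\ne0$, the last equation in \eqref{hdeig} becomes $s^2=\Lambda$, and the first becomes $isJ_*v_2+M(1)=0$. So the model is resonant. Conversely, in the resonant case we take $s=\sqrt\Lambda$ and a corresponding eigenvector of $\Asc$ with inertia $J_*$. Defining $P$, $\Omega_p$ and $\Omega_m$ by \eqref{hdsol} extends it to a solution of $Az=isz$.
\end{proof}

\begin{rmk}\label{rmk:hd}
Resonance is possible under the hypotheses $J=J_T=J_G=1$ and $B_p+B_m>0$ of \cite[Thm.~4.1]{FP}. Take $\beta/V=B_p=D_p=1$, $D_m=2$ and $B_m=\kl=0$, so that $\Lambda=2$ and $J_*=4$. Multiplying $EI$ by $c^2$ multiplies the eigenvalues of $\Asc$ by $c$, so the model is resonant for a suitable $c>0$. For these parameters the polynomial $n(s)$ in the proof of that theorem equals $(s^2-2)^2$, and the discriminant test used there does not detect double roots. Theorem~\ref{thm:hd} shows that resonance is the only exception.
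\end{rmk}

\end{document}
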